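# Juntas of Size log n · log log n Are Heuristically Learnable in Polynomial Time on All Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can relevant variables be found efficiently, on average over the target, when nothing is assumed about the examples? We answer this question in the heuristic PAC (heurPAC) model of Nanashima (COLT 2021). In this model the example distribution is arbitrary but fixed before the target is drawn, and the learner must handle all but an $\eta$ fraction of targets.

First, we learn $k$-juntas with a uniformly random truth table, on every distribution, in time $n^{O(\log\log n)}\cdot\mathrm{poly}(2^k,\epsilon^{-1},\eta^{-1})$. For $k=\Omega(\log n\log\log n)$ this is polynomial in the representation size, so these juntas are heurPAC learnable on all distributions. The truth table need not be fully random. The same guarantee holds for a worst-case junta XORed with a random $\mathbb F_2$-polynomial in its $k$ variables, of degree $O(\log(k+\log(n/\epsilon\eta)))$. Our learner uses statistical queries (SQ), and so tolerates random classification noise.

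Second, we prove that the threshold is exact for SQ learners: if $k\to\infty$, then $k$-juntas are SQ heurPAC learnable on all distributions if and only if $k=\Omega(\log n\log\log n)$. For unrestricted learners we give two worst-case to average-case reductions. In particular, learning a constant fraction of $\log n$-juntas on one explicit distribution in time $\mathrm{poly}(n,\epsilon^{-1})$ would give a polynomial-time learner, on the uniform distribution, for all juntas of some unbounded size.

**Keywords:** PAC learning, average-case learnability, juntas, statistical queries.

## 1. Introduction

Does a typical concept remain learnable in a hostile environment? The PAC model of Valiant (1984) makes two worst-case demands, one on the target and one on the example distribution. Positive results on average-case learning usually relax both: the target is random, and the examples are uniform. It is then unclear which relaxation made learning possible.

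Juntas are a basic test of this question (Blum and Langley, 1997). A $k$-junta is a Boolean function of $n$ variables that depends on at most $k$ of them. Exhaustive search learns it in time about $n^k$. Even on the uniform distribution, the algorithms of Mossel et al. (2004) and G. Valiant (2015) improve only the constant in the exponent. For general distributions, Vardi (2026) excludes time $n^{o(\log n/(\log\log n)^2)}$ for $\log n$-juntas, assuming exponential hardness of learning with errors.

Nanashima (2021) introduced heurPAC learning, which relaxes only the demand on the target. He showed that $\Omega(\log n)$-juntas are heurPAC learnable on the uniform distribution, and left other distributions open. His Fourier-based learner uses the fact that an irrelevant variable has no correlation with the label. This fails in general. Irrelevant variables may be noisy copies or complicated functions of the relevant ones, and they may predict the label better than any relevant variable does.

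In this paper we give a polynomial-time heurPAC learner that works on all distributions once $k=\Omega(\log n\log\log n)$. We also show that no statistical query learner achieves this for smaller unbounded $k$.

### 1.1. This Work: Heuristic Learning on All Distributions

Inputs and labels take values $\pm1$, and $\log$ has base 2. A $k$-junta is represented by a tuple of $k$ distinct coordinates and a *base function* $g:\{\pm1\}^k\to\{\pm1\}$. The representation has length at least $2^k$. A *random $k$-junta* has a uniformly random tuple and a uniformly random base function.

**Definition 1 (HeurPAC learning of juntas; Nanashima, 2021)** *The class of $k(n)$-juntas is heurPAC learnable if some algorithm, given $n,k,\epsilon,\delta,\eta$ and random examples, runs in time $\mathrm{poly}(n,2^k,\epsilon^{-1},\delta^{-1},\eta^{-1})$ and has the following property. For every distribution $D$ on $\{\pm1\}^n$, and for all but an $\eta$ fraction of $k$-juntas $f$, it outputs with probability at least $1-\delta$ a hypothesis whose error under $D$ is at most $\epsilon$.*

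The exceptional targets may depend on $D$, which the learner does not know. Our upper bound holds in a more demanding model, where an adversary also chooses the coordinates and the base function before a low-degree random change is applied.

**Definition 2 (Twist)** *Let $S\subseteq[n]$ and $z_i=(1-x_i)/2$. A degree-$r$ twist on $S$ is a function $\pi(x)=(-1)^{p(z_S)}$, where $p$ is a multilinear polynomial over $\mathbb F_2$ of degree at most $r$.*

The degree-$r$ twists form a group under multiplication. A uniformly random base function is uniform on each coset of this group. Hence a guarantee for most twists of every junta implies a guarantee for most juntas.

We state our bounds for statistical query (SQ) learners (Kearns, 1998). Such a learner sees unlabeled examples and approximate expectations of functions of a labeled example. Its *cost* bounds its running time and the inverse of its tolerance; see Appendix A. An SQ learner can be simulated from examples with polynomial overhead. We say *SQ heurPAC learnable* when Definition 1 is met by an SQ learner of polynomial cost.

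### 1.2. Comparison with Related Work

The closest result is Theorem 3 of Nanashima (2021). It allows $k=\Omega(\log n)$ but requires uniform examples. We remove this requirement at the price of a factor $\log\log n$ in $k$, and prove that SQ learners must pay this price. The learners for random decision trees (Jackson and Servedio, 2005) and random DNF formulas (Sellie, 2009) also assume uniform examples.

Smoothed analysis keeps the target arbitrary and randomizes a structured distribution. It gives efficient junta learners on perturbed product distributions (Kalai et al., 2009) and on certain Markov random fields with perturbed external fields (Chandrasekaran and Klivans, 2025). We need no independence, entropy or support condition on the examples.

Angluin et al. (2010) proved SQ lower bounds for random DNF formulas, decision trees and automata when the distribution may depend on the target. Our lower bounds use distributions fixed before the target is drawn, as Definition 1 requires.

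## 2. Our Results

Throughout, $n\ge4$, $1\le k\le n$, and $\epsilon,\eta\in(0,1/2]$. Let
$$\lambda=k+\log\frac{n}{\epsilon\eta}.$$

**Theorem 3** *There are a degree $r=O(\log\lambda)$ and an SQ learner that, given $n,k,\epsilon,\eta$, has cost*
$$n^{O(\log\lambda)}\cdot(2^k/\epsilon)^{O(1)}$$
*and satisfies the following. Fix any distribution $D$ on $\{\pm1\}^n$, any $S\subseteq[n]$ with $|S|\le k$, and any $g_0:\{\pm1\}^S\to\{\pm1\}$. For all but an $\eta$ fraction of degree-$r$ twists $\pi$ on $S$, the learner learns $f(x)=g_0(x_S)\pi(x)$ to error $\epsilon$ under $D$ with probability at least $3/4$.*

For $k=O(\log n)$ and inverse polynomial $\epsilon,\eta$, the degree is $O(\log\log n)$. The twist then contains only $2^{O((\log\log n)^2)}$ random bits, while the adversarial table may have $\mathrm{poly}(n)$ entries.

**Corollary 4** *For every $k$ and every distribution, all but an $\eta$ fraction of $k$-juntas are learnable in time*
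$$n^{O(\log\log n)}\cdot\mathrm{poly}(2^k,\epsilon^{-1},\eta^{-1},\log\delta^{-1}).$$
*In particular, $\Omega(\log n\log\log n)$-juntas are heurPAC learnable. Both statements hold for SQ learners, and under random classification noise of any fixed rate below $1/2$.*

The factor $n^{O(\log\log n)}$ is needed by SQ learners, so Corollary 4 locates a threshold.

**Theorem 5** *Let $k(n)\to\infty$. Then $k(n)$-juntas are SQ heurPAC learnable if and only if $k(n)=\Omega(\log n\log\log n)$. For $k=\Theta(\log n)$, $\epsilon=\delta=1/4$ and a suitable $\eta=1/\mathrm{poly}(n)$, the optimal cost of an SQ learner for all distributions is $n^{\Theta(\log\log n)}$.*

An unrestricted learner below the threshold would solve a longstanding worst-case problem.

**Theorem 6** *Suppose that $k(n)\to\infty$, that $k(n)=o(\log n\log\log n)$, and that $k(n)$-juntas are heurPAC learnable. Let $t=\min\{k,\lfloor\log\log n\rfloor\}$ and $m=\lfloor n/2\rfloor$. Then all $t$-juntas on $m$ variables are PAC learnable on the uniform distribution, with constant confidence, in time $m^{o(t)}\cdot\mathrm{poly}(\epsilon^{-1})$.*

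These two lower bounds use a small heuristic parameter $\eta$. The next theorem shows that superpolynomial hardness persists even if the learner may fail on most targets, provided that the required error tends to zero.

**Theorem 7** *Let $k(n)\to\infty$ with $k\le n^{1/3}$. There is an explicit, efficiently sampleable distribution $D_2$ such that the following hold for every constant $\beta>0$.*

1. *An SQ learner that learns a $\beta$ fraction of $k$-juntas on $D_2$ to error $1/(4k)$, with probability at least $3/4$, has cost $n^{\Omega(\log\log k)}$.*
2. *Suppose that an algorithm, given any $\epsilon$, learns a $\beta$ fraction of $k$-juntas on $D_2$ to error $\epsilon$, with probability at least $3/4$, in time $\mathrm{poly}(n,2^k,\epsilon^{-1})$. Then all $(\lfloor\log\log k\rfloor-2)$-juntas on $\lfloor n/k\rfloor$ variables are PAC learnable on the uniform distribution, with constant confidence, in time $\mathrm{poly}(n,2^k,\epsilon^{-1})$.*

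Finally, the degree of the twist in Theorem 3 has the right order.

**Proposition 8** *Let $k=\lceil\log n\rceil$, $\epsilon=1/4$, $\eta=1/(2n)$ and $1\le r=o(\log\log n)$. An SQ learner that satisfies the guarantee of Theorem 3 for degree-$r$ twists has cost $n^{\omega(\log\log n)}$.*

## 3. Discussion and Future Directions

For juntas, a random target alone reduces the exponent of $n$ from $\Theta(k)$ to $O(\log\log n)$, whatever the environment. Some price for an arbitrary environment remains. Random $\log n$-juntas take polynomial time on the uniform distribution, but Theorem 7 rules this out for SQ learners on a simple mixture of subcubes.

Three questions remain open. First, we do not know whether polynomial time is possible for $k=\Theta(\log n)$ when both $\epsilon$ and $\eta$ are constants. For constant $\eta$ and inverse polynomial $\epsilon$, our SQ bounds are $n^{\Omega(\log\log\log n)}$ and $n^{O(\log\log n)}$.

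Second, a random twist has little entropy, but it changes about half of the truth table. Our proof does not cover a worst-case table whose entries are flipped independently at a small rate.

Third, we do not settle the questions of Nanashima (2021) about decision trees and DNF formulas. Our argument uses the fact that a relevant variable is constant on every cell that carries a table entry. The leaves of a general tree lack this property.

## 4. Overview of Techniques

### 4.1. Learning Juntas on an Arbitrary Distribution

**A symmetry test.** If $j\in S$, then $x_j$ is itself a twist. Thus $f$ and $f\cdot x_j$ have the same distribution as random functions, whatever $D$ is. Any statistic of the labels that concentrates over the choice of $f$ must therefore take nearly the same value on both. If multiplication by $x_j$ changes the statistic noticeably, we may discard $j$.

To obtain concentration, we guess a block $B\subseteq S$ of $h=O(\log\lambda)$ coordinates. Its $2^h$ subcubes carry independent randomness, and we average a bounded statistic over them. Truncating each term makes the unequal masses of these subcubes harmless.

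**Finding a variable to discard.** An irrelevant variable need not fail this test on its own. We maintain a candidate set $Z\supseteq S$ and greedily choose a short list $T\subseteq Z$ that almost determines the label. The heavy subcubes defined by $T$ can be labeled directly.

On the remaining region, $T$ cuts the distribution into very light pieces. Multiplying the labels by a random parity of $T$ therefore drives our statistic almost to zero. If the statistic was large beforehand, then one factor of this parity causes a noticeable change. We discard that variable and compute $T$ afresh.

There may be about $n$ rounds, each depending on the target. However, every statistic that we evaluate is specified by $B$, $T$ and a subset of $T$. A union bound over these short descriptions covers all possible executions.

**The uncovered region.** Elimination can stall only when some subcube of $B$ contains no substantial uncovered part of a table cell. We run the process separately for every block and keep all labeled subcubes. We never need to recognize a correct guess. The table cells that remain substantially uncovered shatter no $h$ coordinates of $S$. On such a set, every function is a polynomial of degree less than $h$, so a halfspace learner finishes the task.

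Several ingredients are standard: variable elimination (Valiant, 1984), greedy covering of conflicting pairs (Almuallim and Dietterich, 1994), prefix search (Kushilevitz and Mansour, 1993), the hybrid argument (Yao, 1982), and interpolation on sets of small VC dimension (Smolensky, 1997). Our contribution is the symmetry test and its combination with these tools.

### 4.2. Lower Bounds

A distribution can freeze most of the relevant variables. If only $t$ remain free, their truth table equals any prescribed function with probability $2^{-2^t}$. For $t=\log\log n$ this probability is $1/n$, so a heurPAC learner must solve worst-case instances of size $t$.

To obtain hardness for almost every target, we mix $k$ distributions that free disjoint groups of variables. With high probability, one group contains a prescribed function of about $\log\log k$ variables.

## Organization of Appendices

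Appendix A fixes notation and records standard facts. Appendix B describes the subroutines. Appendix C proves Theorem 3 and Corollary 4. Appendix D proves the lower bounds.

## Appendix A. Preliminaries

For $J\subseteq[n]$, let $\chi_J(x)=\prod_{j\in J}x_j$. For $T\subseteq[n]$, a *$T$-cell* is a subcube obtained by fixing the coordinates in $T$. We write $D(A)$ for the mass of a set $A$ and $1_A$ for its indicator. Unmarked expectations of functions of $x$ are under $D$.

A statistical query is a function $q:\{\pm1\}^n\times\{\pm1\}\to[-1,1]$ together with a tolerance $\tau$. A valid answer is any number within $\tau$ of $\mathbb E[q(x,f(x))]$. An SQ learner may also draw unlabeled examples, and its guarantee must hold against every valid oracle. It has *cost* $K$ if its running time, the evaluation time of its queries and hypothesis, and its inverse tolerances are at most $K$.

**Fact 1 (Kearns, 1998)** *An SQ learner of cost $K$ can be simulated from random examples, with failure probability $\delta$, in time $\mathrm{poly}(K,\log\delta^{-1})$. Its learning guarantee can also be achieved, with polynomial overhead, under random classification noise of any fixed rate below $1/2$.*

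**Fact 2 (Blum et al., 1998; Dunagan and Vempala, 2008)** *There is an absolute constant $c_0$ such that halfspaces over $\{\pm1\}^d$ are SQ learnable on every distribution, to error $\epsilon$ and with probability at least $0.95$, at cost $(d/\epsilon)^{c_0}$.*

We include proofs of the next two known facts in the forms that we need. A set $A\subseteq\{0,1\}^S$ *shatters* $B\subseteq S$ if its projection to $B$ is all of $\{0,1\}^B$.

**Fact 3 (see Smolensky, 1997)** *If $A\subseteq\{0,1\}^S$ shatters no set of size $h$, then over any field every function on $A$ agrees with a polynomial of degree less than $h$.*

**Proof** For each $B$ of size $h$, choose a pattern on $B$ that is missing from $A$. Its indicator polynomial vanishes on $A$ and has leading term $\pm\prod_{i\in B}z_i$. Thus this monomial agrees on $A$ with a polynomial of lower degree. Start with any multilinear representation of the function. Every monomial of degree at least $h$ has such a factor. Substituting for it and using $z_i^2=z_i$ lowers the degree, and we repeat. ∎

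**Fact 4 (see Blum et al., 1994)** *Suppose that an SQ learner makes at most $Q$ queries of tolerance at least $\tau$, and learns each parity of $t$ out of $m$ uniform variables to error $1/4$ with probability at least $p$. Then $Q/\tau^2+4\ge p\binom mt$.*

**Proof** Write each query as $q_0(x)+y\,q_1(x)$, where $|q_1|\le1$. Let the oracle answer $\mathbb E[q_0]$ whenever this is valid. Fix the learner's coins and unlabeled examples, and consider the execution in which all answers have this form. By Parseval's identity, each answer is invalid for at most $\tau^{-2}$ parities. At most four parities have correlation at least $1/2$ with the output. Hence the learner succeeds for at most $Q/\tau^2+4$ parities. Now average over the fixed randomness. ∎

## Appendix B. Basic Subroutines

Fix $D$ and a Boolean function $f$ that depends only on $S$, where $|S|\le k$. No randomness of $f$ is used in this appendix.

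**Lemma 9** *Given $T$ and $\zeta\in(0,1]$, a procedure $\mathrm{Heavy}(T,\zeta)$ of cost $\mathrm{poly}(n,\zeta^{-1})$ lists all $T$-cells of mass at least $\zeta$, and only $T$-cells of mass at least $\zeta/2$.*

**Proof** Start from the whole cube and split on the coordinates of $T$ one at a time. Estimate the mass of each child within $\zeta/4$, and keep it if the estimate is at least $3\zeta/4$. Every ancestor of a cell of mass at least $\zeta$ is kept. Every kept cell has mass at least $\zeta/2$, so there are at most $2/\zeta$ at each level. ∎

Define the *impurity* of $T$ by
$$I(T)=\Pr_{x,x'\sim D}[x_T=x'_T,\ f(x)\ne f(x')]=2\sum_{c}D(c^+)D(c^-).$$
Here $x,x'$ are independent, $c$ ranges over the $T$-cells, and $c^\pm=c\cap f^{-1}(\pm1)$.

We can estimate $I(T)$ within $\xi\le1$ at cost $\mathrm{poly}(n,\xi^{-1})$. Indeed, the cells omitted by $\mathrm{Heavy}(T,\xi/2)$ contribute at most $\xi/4$. At most $4/\xi$ cells are listed, and it suffices to estimate their masses $D(c^\pm)$ within $\xi^2/100$.

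**Lemma 10** *Let $\gamma\in(0,1)$ and $L=\lceil k\ln(2/\gamma)\rceil$. A procedure $\mathrm{Cover}(Z)$ of cost $\mathrm{poly}(n,\gamma^{-1})$ returns a set $T\subseteq Z$ with $|T|\le L$. If $S\subseteq Z$, then $I(T)\le\gamma$.*

**Proof** If $Z$ is empty, return it. Otherwise start from $T=\emptyset$ and repeat the following $L$ times: estimate $I(T\cup\{j\})$ within $\gamma/(4k)$ for every $j\in Z$, and add a minimizer.

Suppose that $S\subseteq Z$. Each pair counted by $I(T)$ differs on $S$. So, unless $I(T)=0$, some coordinate of $S$ removes at least a $1/k$ fraction of the impurity. Each step therefore replaces $I$ by at most $(1-1/k)I+\gamma/(2k)$. After $L$ steps, $I\le e^{-L/k}+\gamma/2\le\gamma$. ∎

**Lemma 11** *Suppose that $I(T)\le3\gamma$. Label each cell $c$ in $\mathrm{Heavy}(T,\alpha)$ by the sign of an estimate of $\mathbb E[f1_c]$ of tolerance $\gamma$. Then the mislabeled points in these cells have total mass at most $8\gamma/\alpha$.*

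**Proof** In each listed cell, the majority label has mass at least $\alpha/4$. Hence the minority masses sum to at most $2I(T)/\alpha\le6\gamma/\alpha$. If an estimate has the wrong sign, then the two label masses of that cell differ by at most $\gamma$. There are at most $2/\alpha$ listed cells, so wrong signs add at most $2\gamma/\alpha$. ∎

## Appendix C. Learning Twisted Juntas on All Distributions

### C.1. Parameters and the Statistic

Let $h=\lceil C_0\log\lambda\rceil$ for an absolute constant $C_0$ chosen below, and let $r=h+2$. Set
$$P=\left(\frac{4(n+1)^h}{\epsilon}\right)^{c_0},\qquad \theta=\frac{\epsilon}{1000\cdot2^kP},\qquad \alpha=\frac{\theta^2}{80000},\qquad R=32nh,$$
$$\gamma=\frac{\epsilon\alpha}{32Rn^h},\qquad L=\lceil k\ln(2/\gamma)\rceil,\qquad \Delta=\frac1{1000L}.$$

We have $\log(1/\gamma)=O(h\lambda)$ and $L=O(h\lambda^2)$, with constants independent of $C_0$. Consider the inequality
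$$2\cdot2^h\Delta^2\ \ge\ \ln(2/\eta)+h\ln k+L\ln(2n+2).\tag{1}$$
Its right side is $O(h\lambda^3)$, and $\Delta^{-2}=O(h^2\lambda^4)$. So (1) holds whenever $2^h\ge c\,h^3\lambda^7$, for an absolute constant $c$. We fix $C_0$ large enough to ensure this.

For $T\subseteq[n]$ and a point $x$ in the $T$-cell $c$, define
$$w_T(x)=\begin{cases}1&\text{if }D(c)\le\alpha,\\ 2-D(c)/\alpha&\text{if }\alpha<D(c)<2\alpha,\\ 0&\text{if }D(c)\ge2\alpha.\end{cases}$$
This weight selects the light cells. It depends on $D$ and $T$, but not on $f$.

A *block* is a subset of $[n]$ of size $h$. For a block $B$, a $B$-cell $b$ and $J\subseteq T$, let
$$y_b(T,J)=\mathbb E[f\,\chi_J\,w_T\,1_b],\qquad \Phi_B(T,J)=2^{-h}\sum_b\min\left\{1,\frac{|y_b(T,J)|}{\theta}\right\}.$$

We estimate $\Phi_B(T,J)$ within $\Delta$ as follows. Put $\xi=\theta\Delta/2$. Run $\mathrm{Heavy}(T,\alpha)$ and estimate the mass of each listed cell within $\alpha\xi$. Unlisted cells have weight one. This gives a function with values in $[0,1]$ that is pointwise within $\xi$ of $w_T$. One query of tolerance $\xi$ per $B$-cell then estimates each $y_b$ within $2\xi=\theta\Delta$.

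**Lemma 12** *For all $f,B,T$, a uniformly random $J\subseteq T$ satisfies $\Phi_B(T,J)\le1/100$ with probability at least $1/2$.*

**Proof** Fix $b$, and let $e_c=\mathbb E[f w_T1_b1_c]$ for each $T$-cell $c$. Then $y_b(T,J)=\sum_c\chi_J(c)e_c$. We have $|e_c|\le D(c)$, and $e_c=0$ if $D(c)\ge2\alpha$. For distinct cells, $\mathbb E_J[\chi_J(c)\chi_J(c')]=0$. Therefore
$$\mathbb E_J[y_b(T,J)^2]=\sum_ce_c^2\le2\alpha.$$
It follows that $\mathbb E_J[\Phi_B(T,J)]\le\sqrt{2\alpha}/\theta=1/200$. Apply Markov's inequality. ∎

### C.2. Regular Targets

Fix $D,S,g_0$ as in Theorem 3. For a block $B\subseteq S$, call $T$ *$B$-full* if every $B$-cell contains an $S$-cell $a$ with $\mathbb E[w_T1_a]\ge\theta$. This property does not depend on the twist.

**Definition 13 (Regular target)** *The target $f$ is regular if the following hold for every block $B\subseteq S$ and every $T\subseteq[n]$ with $|T|\le L$.*

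1. *For all $J\subseteq T$ and $j\in(S\cap T)\setminus J$, we have $|\Phi_B(T,J\cup\{j\})-\Phi_B(T,J)|\le2\Delta$.*
2. *If $T$ is $B$-full, then $\Phi_B(T,\emptyset)\ge1/20-\Delta$.*

If $|S|<h$, there are no such blocks and every target is regular. The next lemma is the only place where the randomness of the target is used.

**Lemma 14** *For a uniformly random degree-$r$ twist $\pi$, the target $f=g_0\pi$ is regular with probability at least $1-\eta$.*

**Proof** Fix a block $B\subseteq S$. Choose a uniformly random degree-$r$ twist $\pi_0$. Independently, for each $B$-cell $b$, choose a uniformly random $\mathbb F_2$-polynomial $q_b$ in $z_S$ of degree at most two. The indicator $1_b$ has degree $h$, and $r=h+2$. Hence
$$\pi=\pi_0\cdot(-1)^{\sum_b1_bq_b}$$
is a uniformly random degree-$r$ twist.

Condition on $\pi_0$. On the cell $b$ we have $f=g_0\pi_0(-1)^{q_b}$. So, for fixed $T$ and $J$, the statistic $\Phi_B(T,J)$ is an average of $2^h$ independent variables in $[0,1]$. Let $\mu(T,J)$ be its conditional mean. We establish two properties of this mean.

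First, let $j\in(S\cap T)\setminus J$. Multiplication by $x_j$ replaces each $q_b$ by $q_b+z_j$, which has the same distribution. Thus
$$\mu(T,J\cup\{j\})=\mu(T,J).\tag{2}$$

Second, suppose that $T$ is $B$-full. Summing over the $S$-cells $a\subseteq b$ gives
$$y_b(T,\emptyset)=\sum_{a\subseteq b}v_a(-1)^{q_b(a)},\qquad v_a=g_0(a)\pi_0(a)\,\mathbb E[w_T1_a].$$
Let $\sigma^2=\sum_av_a^2$. Fullness gives $\sigma\ge\theta$.

Four points cannot shatter three coordinates. By Fact 3, evaluation of polynomials of degree at most two at any four or fewer distinct points is a surjective linear map. The signs $(-1)^{q_b(a)}$ are therefore uniform and four-wise independent. It follows that $y_b$ has second moment $\sigma^2$ and fourth moment at most $3\sigma^4$. The Paley–Zygmund inequality gives $\Pr[y_b^2\ge\sigma^2/2]\ge1/12$. Consequently,
$$\mu(T,\emptyset)\ge\frac1{12\sqrt2}>\frac1{20}.\tag{3}$$

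There are at most $(2n+2)^L$ pairs $J\subseteq T$ with $|T|\le L$. By Hoeffding's inequality, all of them satisfy $|\Phi_B(T,J)-\mu(T,J)|\le\Delta$, except with probability
$$2(2n+2)^L\exp(-2\cdot2^h\Delta^2).$$
By (1), this is at most $\eta/k^h$. Outside this event, (2) and (3) give both conditions of Definition 13 for $B$. These conditions depend only on $\pi$. Average over $\pi_0$ and take a union bound over the at most $k^h$ blocks in $S$. ∎

### C.3. The Learner

**Algorithm 1**

1. Start with an empty list $\mathcal C$ of labeled cells.
2. For every block $B\subseteq[n]$, set $Z=[n]$ and repeat the following $R$ times.
   - (a) Let $T=\mathrm{Cover}(Z)$.
   - (b) Estimate $I(T)$ within $\gamma$. If the estimate is at most $2\gamma$, append the cells of $\mathrm{Heavy}(T,\alpha)$ to $\mathcal C$, labeled as in Lemma 11.
   - (c) Draw a uniformly random subset $J=\{j_1,\dots,j_u\}$ of $T$. Let $J_i=\{j_1,\dots,j_i\}$, and estimate $\Phi_B(T,J_i)$ within $\Delta$ for $0\le i\le u$.
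   - (d) Delete from $Z$ every $j_i$ for which the estimates at $i-1$ and $i$ differ by more than $4\Delta$.
3. Let $U$ be the set of points that lie in no cell of $\mathcal C$. Estimate $D(U)$ within $\epsilon/8$. If the estimate is at most $3\epsilon/8$, let $H\equiv1$. Otherwise obtain $H$ by running the learner of Fact 2 with error $\epsilon/4$, on $D$ conditioned on $U$, using the features $(\chi_K)_{|K|<h}$.
4. Output the hypothesis that uses the label of the first cell of $\mathcal C$ containing $x$, and uses $H(x)$ if $x\in U$.

The simulation needed in Step 3 is specified in the proof of Lemma 16.

**Lemma 15** *Let $f$ be regular. With probability at least $0.95$, for every block $B\subseteq S$ some iteration for $B$ produces a set $T$ that passes the test in Step 2(b) and is not $B$-full.*

**Proof** Fix $B\subseteq S$. If $j_i\in S$, the first regularity condition shows that the two estimates in Step 2(d) differ by at most $4\Delta$. Thus $S\subseteq Z$ throughout the iterations for $B$. By Lemma 10, every $T$ has $I(T)\le\gamma$ and passes the test in Step 2(b).

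Call an iteration *good* if $\Phi_B(T,J)\le1/100$. By Lemma 12, each iteration is good with probability at least $1/2$, conditioned on everything before the choice of $J$.

If an iteration is good and $T$ is $B$-full, then
$$\Phi_B(T,\emptyset)-\Phi_B(T,J)\ge\frac1{20}-\Delta-\frac1{100}\ge0.039.$$
Since $u\le L$, some step from $J_{i-1}$ to $J_i$ lowers the statistic by at least $39\Delta$. The estimated difference is at least $37\Delta$, so a variable is deleted.

At most $n$ variables can be deleted. If all $R$ sets are $B$-full, then at most $n\le R/4$ iterations are good. The number of good iterations stochastically dominates $\mathrm{Bin}(R,1/2)$. This event therefore has probability at most
$$e^{-R/8}=e^{-4nh}\le e^{-3}k^{-h}.$$
A union bound over the blocks in $S$ completes the proof. ∎

**Lemma 16** *Suppose that the conclusion of Lemma 15 holds. Then, with probability at least $0.93$, Step 3 returns $H$ with $\Pr_D[x\in U,\ H(x)\ne f(x)]\le\epsilon/2$.*

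**Proof** If the estimate of $D(U)$ is at most $3\epsilon/8$, then $D(U)\le\epsilon/2$ and we are done. Otherwise $D(U)>\epsilon/4$.

Let $A$ be the set of $S$-cells $a$ with $D(a\cap U)\ge\theta$, viewed as a subset of $\{0,1\}^S$. We claim that $A$ shatters no block $B\subseteq S$. Take the set $T$ given by Lemma 15 for $B$. All $T$-cells of mass at least $\alpha$ are in $\mathcal C$, so $w_T=1$ on $U$. Each $a\in A$ therefore has $\mathbb E[w_T1_a]\ge\theta$. Since $T$ is not $B$-full, some $B$-cell contains no member of $A$. This proves the claim.

Let $U'=U\cap\bigcup_{a\in A}a$. By Fact 3, $f$ agrees on $U'$ with a real polynomial of degree less than $h$. It is thus a halfspace there, in the at most $(n+1)^h$ features of Step 3. Fact 2 applies to $D|U'$ with error $\epsilon/4$ and cost $P$. Moreover,
$$D(U\setminus U')\le2^k\theta=\frac{\epsilon}{1000P}.$$
The total variation distance between $D|U$ and $D|U'$ is therefore at most $1/(250P)$.

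We now simulate access to $D|U'$ without knowing $U'$. To answer a query $q$, estimate $\mathbb E[q1_U]$ and $D(U)$ within $\tau=\epsilon/(40P)$, and return their ratio. Its error under $D|U$ is at most $2\tau/(\epsilon/4-\tau)<1/(4P)$. Passing to $D|U'$ adds at most $2/(250P)$. The answer is thus valid for tolerance $1/P$.

We supply unlabeled examples from $D|U$ by rejection sampling, and abort after $\lceil400P/\epsilon\rceil$ draws in total. At most $P$ examples are requested. By Markov's inequality, we abort with probability at most $0.01$. The examples can be coupled with examples from $D|U'$ except with probability $0.004$.

Hence, with probability at least $0.95-0.014>0.93$, the hypothesis $H$ has error at most $\epsilon/4$ under $D|U'$. Its total error on $U$ is then at most $\epsilon/4+D(U\setminus U')\le\epsilon/2$. ∎

### C.4. Proofs of Theorem 3 and Corollary 4

**Proof (Theorem 3)** By Lemma 14, it suffices to learn regular targets. Step 2 has at most $Rn^h$ iterations. Every set that passes Step 2(b) has $I(T)\le3\gamma$, whether or not its block lies in $S$. By Lemma 11, the error outside $U$ is at most
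$$Rn^h\cdot\frac{8\gamma}{\alpha}=\frac\epsilon4.$$
By Lemmas 15 and 16, the error inside $U$ is at most $\epsilon/2$ with probability at least $0.88$.

The quantities $2^h,P,R,L,\theta^{-1},\alpha^{-1},\gamma^{-1}$ and the number of blocks are all at most $n^{O(h)}(2^k/\epsilon)^{O(1)}$. Every step has cost polynomial in $n$ and these quantities. Since $h=O(\log\lambda)$, the cost is as claimed. ∎

**Proof (Corollary 4)** Fix the tuple of coordinates and apply Theorem 3 to each coset of the group of degree-$r$ twists. All but an $\eta$ fraction of base functions are learned.

If $\lambda\le(\log n)^3$, then $\log\lambda\le3\log\log n$. Otherwise $\log n\cdot\log\lambda\le\lambda^{1/3}\log\lambda=O(\lambda)$. In both cases,
$$n^{O(\log\lambda)}\le n^{O(\log\log n)}\,2^{O(\lambda)},\qquad\text{where }2^\lambda=\frac{2^kn}{\epsilon\eta}.$$

To reach confidence $1-\delta$, run the learner $O(\log(2/\delta))$ times with error $\epsilon/2$. Estimate the error of each hypothesis within $\epsilon/4$, and keep the best. Repetition does not change the set of exceptional targets. Fact 1 gives the statements for ordinary and noisy examples. Finally, $n^{O(\log\log n)}=2^{O(k)}$ when $k=\Omega(\log n\log\log n)$. ∎

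## Appendix D. Lower Bounds

Throughout this appendix, $n$ is sufficiently large.

### D.1. Proofs of Theorems 5 and 6

Let $m=\lfloor n/2\rfloor$. Let $D_1$ be uniform on the first $m$ coordinates and equal to $+1$ on the others.

**Lemma 17** *Let $t\le k\le n/8$ and $\eta=\frac12\cdot3^{-k}2^{-2^t}$. Suppose that a learner learns all but an $\eta$ fraction of $k$-juntas on $D_1$ to error $\epsilon$, with probability at least $3/4$. Then one call to it learns any $t$-junta on $m$ uniform variables to error $\epsilon$, with probability at least $3/8$. The reduction is efficient and preserves the number and tolerance of statistical queries.*

**Proof** Let the unknown $t$-junta have base function $g_*$. For a random $k$-junta with base function $g$, let $E$ be the event that

- its first $t$ coordinates lie in $[m]$ and its other coordinates lie outside $[m]$; and
- $g(\cdot,1,\dots,1)=g_*$.

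Each successive coordinate has at least $m-k\ge n/3$ admissible values. Hence $\Pr[E]\ge3^{-k}2^{-2^t}=2\eta$. The learner's guarantee therefore holds for at least half of the targets in $E$.

Apply one uniformly random permutation to the $m$ coordinates of all examples, and append ones. The labels are now $g_*$ applied to a uniformly random tuple of distinct coordinates in $[m]$. On the support of $D_1$, this function is distributed exactly as a random target conditioned on $E$. Run the learner and undo the transformation on its hypothesis. The success probability is at least $\frac12\cdot\frac34$. A statistical query is simulated by composing it with the same transformation. ∎

**Proof (Theorem 6)** For $t=\min\{k,\lfloor\log\log n\rfloor\}$, we have $2^{2^t}\le n$. The parameter in Lemma 17 thus satisfies $\eta^{-1}\le2n3^k$, and the reduction takes time $n^{O(1)}2^{O(k)}\mathrm{poly}(\epsilon^{-1})$. The assumptions give $t\to\infty$ and $k=o(t\log n)$. This time is therefore $m^{o(t)}\mathrm{poly}(\epsilon^{-1})$. Repeating and testing raises the confidence. ∎

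**Proof (Theorem 5)** Corollary 4 gives the upper bounds. Suppose that $k\to\infty$ but $k$ is not $\Omega(\log n\log\log n)$. Then $k=o(\log n\log\log n)$ along an infinite sequence of $n$. On that sequence, apply Lemma 17 to parities, with $\epsilon=1/4$ and the same $t$ as above. By Fact 4, the cost $K$ satisfies
$$K^3+4\ge\frac38\binom mt=n^{(1-o(1))t}.$$
A polynomial cost would be $n^{o(t)}$, a contradiction. When $k=\Theta(\log n)$, we have $t=\lfloor\log\log n\rfloor$ and $\eta=1/\mathrm{poly}(n)$, and the same inequality gives $K=n^{\Omega(\log\log n)}$. ∎

### D.2. Proof of Theorem 7

Now let $m=\lfloor n/k\rfloor$ and $t=\lfloor\log\log k\rfloor-2$, so that $2^{2^t}\le k^{1/4}$. Fix disjoint groups $V_1,\dots,V_k\subseteq[n]$ of size $m$. To sample from $D_2$, choose $i\in[k]$ uniformly, choose the coordinates in $V_i$ uniformly, and set all others to $+1$.

Fix a function $g_*$ of $t$ variables. Say that a group *matches* a target if it contains exactly $t$ of the target's coordinates, and the base function becomes $g_*$ or $-g_*$ when its other arguments are set to $+1$.

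**Lemma 18** *A random $k$-junta has a matching group with probability $1-o(1)$, uniformly in $g_*$.*

**Proof** First draw the $k$ coordinates with replacement. This changes their distribution by at most $k^2/n=o(1)$ in total variation. Each draw lands in a given group with probability $p\in[1/(2k),1/k]$. The group receives exactly $t$ draws with probability at least
$$\binom kt p^t(1-p)^k\ge\frac14(2t)^{-t}=k^{-o(1)}.$$
The number of such groups thus has mean $k^{1-o(1)}$. Changing one draw changes this number by at most two, so its variance is at most $2k$ by the Efron–Stein inequality. By Chebyshev's inequality, there are at least $\sqrt k$ such groups with probability $1-o(1)$.

Fix a tuple of distinct coordinates with this property, and fix the table entry $g(1,\dots,1)$. The restrictions belonging to different groups share no other table entry. Hence each of these groups matches independently, with probability $2^{1-2^t}\ge k^{-1/4}$. None matches with probability at most $\exp(-k^{1/4})$. ∎

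**Proof (Theorem 7)** We first learn a $t$-junta on $m$ uniform variables whose base function $g_*$ is known and whose coordinates are unknown.

Sample a random $k$-junta, and abort if no group matches. Otherwise let $V_i$ be the first matching group, with restriction $s\cdot g_*$ for a sign $s$. Choose a uniformly random bijection $[m]\to V_i$. Consider the target obtained by replacing the $t$ coordinates in $V_i$ by the images of the unknown coordinates.

Matching depends only on the base function and on the group of each coordinate. Given this information, the coordinates in $V_i$ form a uniformly random tuple of distinct elements. The new target is therefore a random $k$-junta conditioned on having a matching group.

We can simulate its examples under $D_2$. Choose a component $i'$ uniformly. If $i'\ne i$, all unknown coordinates equal $+1$, and we compute the label from the sampled table. If $i'=i$, we embed a given example in $V_i$ and multiply its label by $s$. Similarly, a statistical query is answered using one query of the same tolerance and the known expectations on the other components. The time to compute those expectations does not matter for Fact 4.

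Run the assumed learner with error $\epsilon/k$. By Lemma 18, it succeeds with probability at least $\frac34(\beta-o(1))$. A successful hypothesis has error at most $\epsilon$ on component $i$, and so yields an $\epsilon$-accurate hypothesis for the unknown junta.

For part 1, take $g_*$ to be parity and $\epsilon=1/4$. By Fact 4, the cost $K$ satisfies
$$K^3+4\ge\frac34(\beta-o(1))\binom mt.$$
Since $m\ge\lfloor n^{2/3}\rfloor$, we obtain $K=n^{\Omega(\log\log k)}$.

For part 2, try all of the at most $k^{1/4}$ functions $g_*$. Repeat each attempt a constant number of times, and stop any run that exceeds its time bound. Select the best hypothesis on fresh examples. The total time is $\mathrm{poly}(n,2^k,\epsilon^{-1})$. ∎

### D.3. Proof of Proposition 8

Let $\ell=\log\log n$ and $u=\ell/r$, so that $u\to\infty$ and $u\le\ell$. Put $t=\lfloor\ell\sqrt u\rfloor$. Then $t=\omega(\log\log n)$ and $r\le t\le k$. The number of multilinear monomials of degree at most $r$ in $t$ variables is at most
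$$(et/r)^r\le(eu^{3/2})^{\ell/u}=2^{o(\ell)}\le\log n.$$

Use the distribution $D_1$, with $m=\lfloor n/2\rfloor$. For any $A\subseteq[m]$ of size $t$, let $S$ consist of $A$ and $k-t$ coordinates outside $[m]$, and let $g_0=\chi_A$. A random degree-$r$ twist on $S$ is identically one on the support of $D_1$ with probability at least $2^{-\log n}=1/n>\eta$. The learner must succeed for at least one such twist.

It therefore learns every parity $\chi_A$ with $A\subseteq[m]$ and $|A|=t$, with probability at least $3/4$. By Fact 4, its cost is $n^{\Omega(t)}=n^{\omega(\log\log n)}$. ∎
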